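\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\newenvironment{pf}{\par\noindent{\bf Proof: }}{\hfill\rule{5pt}{5pt}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\half}{\tfrac12}

\begin{document}
\title{Unpredictable Transmission with Hard Deadlines against Bus-off Attacks in Fully Loaded CAN Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic transmission defends a node of a controller area network (CAN) against the bus-off attack by making its transmission times hard to guess. On a shared bus, however, frames have deadlines, and past traffic reveals what must be sent next. We study how much protection survives in a slotted model with periodic frames of equal length, each due within its period. The attacker sees the entire past of the bus, has one guess per frame, and does not disturb the bus when it misses. Let $d$ and $D$ be the shortest and longest periods. We prove that every schedulable message set, even at $100\%$ load, has a random schedule that never misses a deadline and in which each frame is hit with probability $O(1/d)$. This order is optimal. If the bus averages at least $(\ln D)^{19}$ idle slots per $d$ slots, then as $d\to\infty$ every message of period $d_i$ can be held to $(1+o(1))/d_i$, asymptotically the success probability of a blind guess. No fixed number of idle slots suffices for this, and with none a factor of order $\ln D$ can be unavoidable. The guarantees carry over to the time to bus-off and to the linear-quadratic-Gaussian (LQG) cost of each loop.
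\end{abstract}

\section{Introduction}
Every electronic control unit (ECU) on a CAN bus keeps an error counter. A failed transmission raises it, a successful one lowers it, and the ECU leaves the bus when it reaches a threshold. A compromised node can cause failures by sending a frame with the victim's identifier at the same moment as the victim \cite{cho}. To do so it must predict when the victim will transmit.

Tang, Shao, Song and Gupta \cite{tang} proposed to make this prediction difficult by transmitting at random. They considered one control loop that may use every slot and may stay silent arbitrarily long. In a vehicle, many ECUs share the bus and each must send once per period. On a busy bus their choices are tightly coupled, so a listener learns about one ECU from all the others. This paper asks whether stochastic transmission can protect all ECUs at once without sacrificing a deadline.

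\subsection{Related Works}
Cho and Shin \cite{cho} introduced the bus-off attack in 2016. In the same year, Yoon et al.\ \cite{shuffler} proposed to randomize real-time schedules subject to their deadlines. Versions for time-triggered and dynamic-priority systems followed in 2018 \cite{kruger,reorder}. In 2019, Vreman et al.\ \cite{vreman} optimized the sum of the entropies of the individual slots, and TaskShuffler++ \cite{plus} targeted their min-entropy. Both criteria depend only on marginal distributions.

Also in 2019, Nasri et al.\ \cite{nasri} showed that randomized schedulers can be predicted by an attacker who knows what has already been scheduled. For this reason, \cite{plus} explicitly excludes such an attacker. On a broadcast bus it cannot be excluded, and in 2021 Hounsinou et al.\ \cite{houn} used the CAN schedule to aim bus-off attacks. Later defenses against schedule-based attacks skip and reorder control tasks \cite{hide} or optimize their delays \cite{sain}.

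The closest model is that of \cite{tang}, from which we take the error counter, the control cost, and the attacker with one attempt per frame. We know of no earlier guarantee of optimal order that holds for all schedulable message sets against an attacker who observes the schedule.

\subsection{Contributions of this paper}
In the model of Section \ref{sec_pf}, we show that the smallest hit probability that can be guaranteed to all messages is $\Theta(1/d)$, uniformly in the load, the offsets and the number of ECUs. We then locate, up to a polylogarithmic factor, the spare capacity at which observing the bus becomes asymptotically useless against every message. We also show that the schedule of maximum entropy can be polynomially worse than a blind guess would suggest. These are results on fundamental limits. Their constants are too large for direct use in a vehicle.

The proofs use several classical ideas: rounding of fluid schedules \cite{tijdeman,pfair}, systematic sampling \cite{madow}, geometric grouping \cite{kk}, and the ``next card red'' argument \cite{winkler}.

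\subsection{Outline}
Section \ref{sec_pf} gives the model and the results, and Section \ref{sec_pre} proves two facts about shuffling. Sections \ref{sec_full} and \ref{sec_idle} construct the transmission policies. Section \ref{sec_attack} constructs the attacks. Section \ref{sec_app} treats the error counter and the control cost, and Section \ref{sec_con} concludes.

\section{Problem Formulation}\label{sec_pf}
Time is divided into slots, each carrying at most one frame. We write $(r,s]$ for the slots $r+1,\dots,s$. ECU $i\in\{1,\dots,n\}$ sends one periodic message, with known integer period $d_i\ge2$ and offset $\phi_i\ge0$. Its frame $m=0,1,\dots$ must be sent in the \emph{window}
$$(\phi_i+md_i,\ \phi_i+(m+1)d_i],$$
whose endpoints are its \emph{release} and \emph{deadline}. Put
$$d=\min_i d_i,\quad D=\max_i d_i,\quad U=\sum_i\frac1{d_i},$$
and let $\sigma=(1-U)d$ be the average number of idle slots per shortest period.

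A \emph{schedule} gives every frame its own slot inside its window. One exists if and only if $U\le1$ \cite{liu}. A \emph{transmission policy} is a random schedule, possibly accompanied by a public random variable $\Lambda$ that is announced to everyone at the start.

A \emph{closed-loop attacker} knows the policy and $\Lambda$, may randomize, and sees which frame occupied every past slot. In each window of its victim it may fire in one slot, which it must choose before seeing that slot's content. Let $H_m=1$ if it fires in the slot of the victim's frame $m$, and $H_m=0$ otherwise. As in \cite{tang}, a hit frame is lost and is not retransmitted, and a miss has no effect. Thus flooding and attacks that react within a frame are outside the model. The \emph{blind attacker} fires in an independent, uniformly chosen slot of each window.

\begin{definition}
A policy \emph{protects message $i$ at level $q$} if there are independent $[0,1]$-valued functions $q_0,q_1,\dots$ of $\Lambda$, with $\E q_m\le q$, such that every closed-loop attacker satisfies
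\begin{equation}\label{eq_level}
\PP(H_m=1\mid\mathcal F_m)\le q_m\quad\text{for all }m.
\end{equation}
Here $\mathcal F_m$ consists of $\Lambda$, the attacker's randomness, and the bus history before window $m$.
\end{definition}

In particular, any $k$ given frames of the message are all hit with probability at most $q^k$. The blind attacker shows that $q\ge1/d_i$, even if ECU $i$ has the bus to itself.

The victim's counter starts at $0$. It rises by $e_+$ after a hit and otherwise falls by $1$, with a floor at $0$. Let $\xi$ be the number of frames until it reaches or exceeds $\bar e$. Both $e_+$ and $\bar e$ are positive integers.

The victim's plant is sampled once per period:
$$x_{m+1}=Ax_m+(1-H_m)Bu_m+v_m .$$
The state $x_0$ is given. The noise is i.i.d.\ $\mathcal N(0,\Sigma_v)$ and independent of the schedule, $\Lambda$ and the attacker. The controller chooses $u_m$ at the release of frame $m$, knowing $x_m$, $\Lambda$ and the past. For $Q\ge0$ and $R>0$, its cost is
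$$J^N=\E\Big[x_N^TQx_N+\sum_{m<N}\big(x_m^TQx_m+(1-H_m)u_m^TRu_m\big)\Big].$$
When the $H_m$ are i.i.d.\ Bernoulli$(q)$, we denote $\E\xi$ by $\Xi(q)$ and the optimal cost by $J_*^N(q)$.

\subsection{Main Results}
The first result assumes nothing beyond schedulability.

\begin{theorem}\label{thm_full}
If $U\le1$, there is a policy that protects every message at level $4000/d$.
\end{theorem}
\begin{pf}See Section \ref{sec_full}.\end{pf}

A small amount of idle time gives every message almost the protection it would have on a private bus.

\begin{theorem}\label{thm_idle}
There is an absolute constant $C$ with the following property. If $0<\eta\le1$ and
$$\sigma\ge C(\eta^{-1}\ln D)^{18},$$
then a single policy protects every message $i$ at level $(1+\eta)/d_i$.
\end{theorem}
\begin{pf}See Section \ref{sec_idle}.\end{pf}

When $D$ is polynomial in $d$, Theorem \ref{thm_idle} allows loads of $1-d^{-1+o(1)}$. The next result shows that its conclusion fails at loads of $1-O(1/d)$, and that the constant in Theorem \ref{thm_full} cannot be less than $2$. For an integer $\sigma\ge0$, let $\mathcal M(d,\sigma)$ consist of $d-1-\sigma$ \emph{fast} messages of period $d$ and $d$ \emph{slow} messages of period $d^2$. Its load is $1-\sigma/d$.

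\begin{theorem}\label{thm_attack}
Let all offsets be zero, and let $d\to\infty$ with $\sigma$ fixed.
\begin{enumerate}
\item[(a)] Suppose a policy protects all slow messages of $\mathcal M(d,\sigma)$ at level $q$. If $\sigma=0$, then $qd^2\ge(1-o(1))\ln d$. If $\sigma\ge1$, then $qd^2\ge\kappa_\sigma-o(1)$, where $\kappa_\sigma>1$ solves
$$\E\min\{\mathrm{Poisson}(\kappa_\sigma),\sigma+1\}=1.$$
\item[(b)] Schedule each period of $d^2$ slots of $\mathcal M(d,0)$ uniformly at random. Then every frame is uniform on its window, but a closed-loop attacker hits a given slow frame with probability at least $(1-e^{-1})/d$.
\item[(c)] Take $d-1$ messages of period $d$, one of period $d+1$, and one of period $d(d+1)$, so that $U=1$. Any level of protection of the message of period $d+1$ is at least $(2-o(1))/d$.
\end{enumerate}
\end{theorem}
\begin{pf}See Section \ref{sec_attack}.\end{pf}

The last result connects protection levels with the two objectives of \cite{tang}.

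\begin{theorem}\label{thm_app}
Suppose message $i$ is protected at level $q\le1$. Then $\E\xi\ge\Xi(q)$ against every closed-loop attacker. For each $N$, one linear controller achieves $J^N\le J_*^N(q)$ against all of them. Against the blind attacker, every policy and controller have $\E\xi=\Xi(1/d_i)$ and $J^N\ge J_*^N(1/d_i)$. Finally, for fixed $e_+$ and $\bar e$ there is $c_0>0$ such that
$$\Xi(q)\sim c_0\,q^{-K}\ \text{ as }q\to0,\qquad K=\lceil\bar e/e_+\rceil .$$
\end{theorem}
\begin{pf}See Section \ref{sec_app}.\end{pf}

\section{Shuffling under the Bus-off Attack}\label{sec_pre}
Watching a shuffled deck being dealt does not help an observer who has only one guess.

\begin{lemma}\label{lem_deck}
A uniformly shuffled deck of $f$ cards is dealt, one card per \emph{dealing slot}, until it is empty. The dealing slots come from a random process independent of the shuffle. Suppose that any observer who sees the past of this process, and chooses one slot before seeing it, chooses a dealing slot with probability at most $y$. Then an observer who also sees the dealt cards chooses the slot of a given card with probability at most $y/f$.
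\end{lemma}
\begin{pf}
Let $\tau$ be the chosen slot and $j$ the card. Condition on the past, on $\tau=t$, and on a card being dealt at $t$. The remaining cards are in uniform order, so the next card and the bottom card are equally likely to be $j$. Summing over $t$, the success probability is at most
$$\PP(\tau\text{ is a dealing slot and the bottom card is }j).$$
For each fixed order of the deck, $\tau$ is determined by the past of the dealing process. The displayed probability is therefore at most $y/f$.
\end{pf}

\begin{lemma}\label{lem_nested}
Let a finite set of slots be filled by equally many frames whose windows $W_j$ are totally ordered by inclusion. Assume that a schedule exists, and choose one uniformly. Given the contents of all slots outside $W_j$, an attacker hits frame $j$ with probability at most $1/f_j$, where
$$f_j=|W_j|-\#\{j':W_{j'}\subsetneq W_j\}.$$
\end{lemma}
\begin{pf}
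Condition also on the slots of the frames with strictly smaller windows. The other $f_j$ slots of $W_j$ hold a known set of frames, including $j$, whose windows all contain $W_j$. Their order is uniform, so Lemma \ref{lem_deck} applies with $y=1$.
\end{pf}

\begin{remark}
For $\sigma>0$ there is an elementary policy. Divide time into blocks of $\lfloor\sigma/2\rfloor+1$ slots and shrink every window to whole blocks. At least $d_i-\sigma\ge Ud_i$ slots remain, so a schedule exists by Hall's theorem. Shuffling each block gives level $2/\sigma$. At moderate loads this is numerically better than Theorem \ref{thm_full}, but it gives no protection when $\sigma\le2$.
\end{remark}

\begin{remark}
In principle no policy needs a shared secret. Let $h_i$ be the probability that ECU $i$ uses the next slot, given $\Lambda$ and the bus history. Number the ECUs by priority, and let ECU $i$ contend with probability $h_i/(1-h_1-\dots-h_{i-1})$ using a private coin. CAN arbitration then reproduces the policy.
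\end{remark}

\section{Transmission Policy under Full Load}\label{sec_full}
We prove Theorem \ref{thm_full}. If $d<4000$, any schedule will do. Otherwise put
$$k=\lfloor d/160\rfloor\ge25,\qquad w=16k,\qquad\theta=1/21,$$
so that $10w\le d$. Extend all windows periodically to negative times. Add dummy messages, whose period is the least common multiple of the $d_i$, until $U=1$. All added frames become idle slots in the end.

The plan is to assign the frames to short segments of time and to split each segment into three parts that can be shuffled. A clean split may be impossible when many deadlines nearly coincide. Some frames must then be sent close to the ends of their windows. We choose those frames by a lottery that compensates exactly for their greater exposure.

\subsection{A Fluid Schedule}
\begin{lemma}\label{lem_fluid}
Time can be divided into segments of lengths between $2w$ and $10w$, and each frame $j$ can be given a \emph{trimmed window} inside its window and weights $y_j(t)\ge0$ on it, as follows. The weights of each frame sum to one, and so do the weights in each slot. Call the restriction of a trimmed frame to a segment that it meets a \emph{piece}, and call its total weight its \emph{mass}. Then:
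\begin{enumerate}
\item[(F1)] Every piece touches an end of its segment. At each end that it touches, it covers $w$ slots, and these carry at least a fraction $\theta$ of its mass.
\item[(F2)] No slot carries more than a fraction $1/(4k)$ of the mass of a piece.
\end{enumerate}
\end{lemma}
\begin{pf}
Divide time into zones of $2w$ slots, and group the zones in consecutive triples. A message \emph{breaks} in the zone $(c-w,c+w]$ if one of its deadlines lies strictly between $c-w$ and $c+w$. Since $6w\le d$, it breaks in at most one zone of a triple. In each triple, choose a zone whose breaking messages have total load $u\le1/3$, and cut time at its center. The cuts define the segments.

Start with weight $1/d_i$ throughout every window of message $i$. Consider a cut $c$. If a frame has deadline $c+o$ with $0<o<w$, trim its window to end at $c$ and spread the removed weight evenly over $(c-w,c]$. If a frame has release $c-o$, perform the mirror operation. Each breaking message changes the total in a slot by at most its load. The resulting changes $\Delta(t)$ therefore satisfy $|\Delta(t)|\le u$, and they sum to zero over the zone.

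Every non-breaking message has one frame covering the whole zone. Multiply its weight at $t$ by $1-\Delta(t)/(1-u)\in[\half,\tfrac32]$. This restores all slot totals and preserves all frame totals. On trimmed windows we now have
\begin{equation}\label{eq_ratio}
\half\le d_i\,y_j(t)\le2,
\end{equation}
and $d_iy_j(t)=1$ outside the chosen zones.

A piece touching neither end of its segment would be an untrimmed window shorter than $10w\le d$, which is impossible. By the trimming, a piece covers $w$ slots at each end that it touches. These slots carry weight at least $w/(2d_i)$, and the others carry at most $(8w+2w)/d_i$. This proves (F1). By \eqref{eq_ratio}, one slot carries at most a fraction $4/w=1/(4k)$ of the mass.
\end{pf}

\subsection{Assigning Frames to Segments}
Write a segment as $(0,\ell]$ in local coordinates, and give its pieces local releases and deadlines. Let $M(s)$ be the total mass of its pieces with deadline at most $s$. Let $M'(r)$ be the total mass of those with release at least $r$. Thus $M(\ell)=M'(0)=\ell$.

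\begin{lemma}\label{lem_round}
Each frame can be assigned to one of its pieces so that the following holds. After dummy frames with window $(0,\ell]$ are added, each segment has exactly $\ell$ frames. Their local windows $(r_p,s_p]$, $p=1,\dots,\ell$, can be ordered so that $r_p$ and $s_p$ are nondecreasing and
\begin{equation}\label{eq_round}
M(s_p)\ge p-\half,\qquad M'(r_p)\ge\ell-p+\half .
\end{equation}
\end{lemma}
\begin{pf}
For a segment $(c,c+\ell]$ in global coordinates, define
\begin{align*}
\alpha(r)&=c+\ell-M'(r-c), & c&\le r<c+\ell,\\
\beta(s)&=c+M(s-c), & c&<s\le c+\ell.
\end{align*}
These are nondecreasing functions on the integers.

Suppose $(r,s]$ contains $g\ge1$ trimmed windows. We claim that $g\le\beta(s)-\alpha(r)$. If $(r,s]$ meets several segments, bound the total mass $g$ by the value of $M'$ in the first, the full lengths of the intermediate ones, and the value of $M$ in the last. If it lies in one segment, then by (F1) it touches an end, and the claim follows from the definition of $M$ or $M'$.

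Allow a frame with trimmed window $(r,s]$ to use any point of $\mathbb Z+\half$ in the real interval $[\alpha(r),\beta(s)]$. Take a finite set of frames and a connected component of the union of their intervals. If $g$ frames belong to this component, the claim shows that its length is at least $g$. It therefore contains at least $g$ points of $\mathbb Z+\half$. Each frame has finitely many choices, so Hall's theorem for infinite families \cite{hall} gives all frames distinct points.

Assign a frame that receives $c+p-\half$, with $1\le p\le\ell$, to position $p$ of the segment $(c,c+\ell]$. It has a piece there, and this piece satisfies \eqref{eq_round}. Dummy frames in unused positions also satisfy \eqref{eq_round}. Each local window has $r=0$ or $s=\ell$, so both endpoints can be sorted simultaneously. Among the first $p$ frames after sorting, one had position at least $p$ before. Hence the first inequality survives sorting, and the second does by symmetry.
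\end{pf}

\subsection{Splitting a Segment}
\begin{lemma}\label{lem_split}
Each segment has an integer $P\in[4k,\ell-4k]$ such that $r_p=0$ for $p\le P$, $s_p=\ell$ for $p>P$, and
\begin{align}
s_p-p+1&\ge\theta(P-p)+\half, & p&\le P,\label{eq_left}\\
p-r_p&\ge\theta(p-P-1)+\half, & p&>P.\label{eq_right}
\end{align}
Moreover, $a=s_{P-k+1}$ and $b=r_{P+k}$ satisfy $b\le a$ and
\begin{equation}\label{eq_guest}
\sum_{p=P-k+1}^{P}\min\Big\{1,\frac{s_p-a}{2k}\Big\}\ge P-a .
\end{equation}
The same statements hold for the time-reversed segment with $\ell-P$ in place of $P$.
\end{lemma}
\begin{pf}
The first slot has total weight one. By (F2), the pieces with release $0$ therefore have mass $\ell-M'(1)\ge4k$. Likewise $\ell-M(\ell-1)\ge4k$. Also $M(\ell-1)+M'(1)\le\ell$ by (F1). Hence we can choose
$$z\in[M(\ell-1),\,\ell-M'(1)]\cap[4k,\,\ell-4k].$$
By \eqref{eq_round}, $s_p<\ell$ implies $p\le z+\half$, and $r_p>0$ implies $p\ge z+\half$. No frame has both properties. So some integer $P$ with $|P-z|\le\half$ separates the two kinds of frames as required. It lies in $[4k,\ell-4k]$. These properties of $P$ are symmetric under time reversal, and we use no others.

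Inequality \eqref{eq_left} is trivial if $s_p=\ell$. Otherwise $s_p\ge w$, and the slots $(0,s_p]$ carry all of the mass $M(s_p)$. By (F1), they also carry at least a fraction $\theta$ of the remaining mass with release $0$. The total mass with release $0$ is at least $z\ge P-\half$, so
\begin{align*}
s_p&\ge(1-\theta)M(s_p)+\theta(P-\half)\\
&\ge p+\theta(P-p)-\half .
\end{align*}
This proves \eqref{eq_left}, and \eqref{eq_right} is its mirror image.

Suppose that $a<b$. The pieces with deadline at most $a$ and those with release at least $b$ form disjoint sets, and all of them avoid slot $a+1$. By \eqref{eq_round}, the other pieces have total mass at most $2k-1$. By (F2), they cannot put weight one in that slot. Thus $b\le a$.

For \eqref{eq_guest} we may assume that $G=P-a\ge1$. Take the first $P-\half$ units of mass in order of deadline, splitting one piece proportionally if needed. At least $G-\half$ of this mass lies after slot $a$. By (F2), a piece with deadline $s$ has at most the fraction
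$$\varphi(s)=\min\{1,(s-a)^+/(4k)\}$$
of its mass there. By \eqref{eq_round}, the first $p-\half$ units have deadlines at most $s_p$. Hence
$$G-\half\le\sum_{p\le P}\varphi(s_p),$$
and only the terms with $p>P-k$ can be nonzero.

Let $g$ of these terms have $s_p-a\ge2k$, and let $S$ be the sum of the others. Then $g+S\ge G-\half$, and the left side of \eqref{eq_guest} equals $g+2S$. If $g\ge G$ we are done. Otherwise $G-g\ge1$, so $2S\ge2(G-g)-1\ge G-g$.
\end{pf}

The last step is where the rounding error of $\half$ in \eqref{eq_round} is needed. With an error of one, a single frame could be forced into a known slot.

\subsection{The Random Schedule}
Since $b\le a$, either $b\le P$ or $P\le a$. Time reversal exchanges these cases, and Lemma \ref{lem_nested} applies to nested windows in either orientation. We may therefore assume that $b\le P$. Put $c=\min\{a,P\}\ge b$ and $G=P-c$.

Call the frames $P-k+1,\dots,P$ \emph{candidates}, and put $o_p=s_p-a\ge0$. By \eqref{eq_guest}, there are numbers
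$$0\le\pi_p\le\min\{1,o_p/(2k)\},\qquad\sum_p\pi_p=G .$$
Lay half-open intervals of lengths $\pi_p$ consecutively on $[0,G)$, in order of $p$. Draw $V$ uniformly from $[0,1)$. A candidate becomes a \emph{guest} if its interval contains a point of $V+\mathbb Z$. There are exactly $G$ guests, and $p$ is one of them with probability $\pi_p$. The number of guests preceding a guest $p$ is less than
\begin{equation}\label{eq_before}
\sum_{p'\le p}\pi_{p'}\le k\cdot\frac{o_p}{2k}=\frac{o_p}2 .
\end{equation}

Divide the segment into the three cells below, and intersect each frame's window with its cell. Each cell has as many frames as slots, and its windows are nested. Call a window \emph{full} if it is the entire cell, and \emph{short} otherwise. We place the frames in order of increasing windows and count the choices available to each short one. This proves feasibility and bounds its number $f_j$ in Lemma \ref{lem_nested} from below. For a full window, $f_j$ equals the number of full windows in the cell.

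\emph{1) The cell $(0,c]$} holds the frames $p\le P$ that are not guests. A short window has $p\le P-k$. By \eqref{eq_left}, it leaves $s_p-p+1\ge\theta k$ choices. The $k-G$ remaining candidates have full windows. If $G>0$, then \eqref{eq_left} at $p=P-k+1$ gives
$$k-G\ge\theta(k-1)+\half\ge\theta k .$$
The bound $k-G\ge\theta k$ is trivial if $G=0$.

\emph{2) The cell $(c,P+k]$} holds the guests and the frames $P+1,\dots,P+k$. The latter have full windows because $b\le c$. A guest with a short window has $o_p$ slots. By \eqref{eq_before}, it has more than $o_p/2$ choices.

\emph{3) The cell $(P+k,\ell]$} holds the frames $p>P+k$, which we place in decreasing order of $p$. By \eqref{eq_right}, a short window leaves $(\ell-r_p)-(\ell-p)\ge\theta k$ choices. If there is no short window, there are at least $3k$ full ones. Otherwise let $p$ be the least index with $r_p>P+k$. The number of full windows is then $p-1-P-k\ge p-r_p\ge\theta k$.

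The policy draws $V$ independently for every segment, and $\Lambda$ is the list of these draws. Given $\Lambda$, it schedules all cells uniformly and independently.

The bus history before a frame's release lies outside its window. Lemma \ref{lem_nested} therefore gives \eqref{eq_level}, with $q_m=\min\{1,2/o_p\}$ for a guest with a short window and $q_m=21/k$ otherwise. Only candidates have a random $q_m$, and it depends only on the draw in their segment. All candidates of a segment have a common slot in their windows, so they belong to different messages. Hence the $q_m$ of any one message are independent. Since $\pi_p\le o_p/(2k)$,
$$\E q_m\le\frac{21}k+\frac1k\le\frac{22\cdot160\cdot26}{25\,d}<\frac{4000}d .$$
This proves Theorem \ref{thm_full}.

\section{Transmission Policy with Few Idle Slots}\label{sec_idle}
We prove Theorem \ref{thm_idle}. Put $\delta=\eta/20$ and $L=\delta^{-1}\ln D$. All implied constants are absolute. Since $d\ge\sigma$, a large $C$ ensures that $\delta d\ge1$. Extend the windows to negative times as before.

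We collect the frames into pools with common windows, without increasing the load. A lottery then allots slots to the pools, and each pool fills its slots from a shuffled deck.

\subsection{Pooling the Frames}
Let $b_i$ be the largest power of two not exceeding $\delta d_i$. The \emph{core} of a frame of message $i$ is the largest subinterval of its window whose endpoints are multiples of $b_i$. Its length is at least $(1-2\delta)d_i$. Frames with the same $b_i$ and the same core form a \emph{family}. Because $d_i<2b_i/\delta$, the frames covering any one slot belong to $O(\delta^{-2}\ln D)$ families. A family has at most $n\le D$ frames.

Fix a family with core $I$, and list its frames by decreasing deadline. Split the list into groups: after $g$ frames have been grouped, the next group takes $1+\lfloor\delta g\rfloor$ frames, or all that remain. There are $O(L)$ groups. Replace every deadline by the earliest one in its group. Perform the mirror operation on the releases.

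Let $n(t)$ and $n'(t)$ count the frames of the family covering slot $t$ before and after this trimming. Only a group that partly covers $t$ can lose it. Such a group loses at most $\lfloor\delta g\rfloor$ frames, while the $g$ frames before it remain. Hence
\begin{equation}\label{eq_group}
n(t)\le(1+\delta)n'(t).
\end{equation}

A \emph{pool} consists of the frames of a family that share both groups. A pool $T$ has $n_T$ frames and one trimmed window $W_T\supseteq I$. Let $\nu$ be the largest number of pools covering a slot. Then $\nu=O(L^4)$ and $\nu\le D$.

Originally each frame has weight $1/d_i\le1/|I|$ on its window. In each slot outside $I$, share the family's total weight equally among the $n'(t)$ remaining frames. By \eqref{eq_group}, each receives at most $(1+\delta)/|I|$. A frame thus receives total weight at most $2\delta(1+\delta)/(1-2\delta)<1$ outside $I$. Spread the rest of its unit weight evenly over $I$. The family's total on $I$ was constant before, is constant now, and has the same sum. So every slot still has total weight $U$.

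Add the rate $\rho=\sigma/(\nu d)$ to each pool throughout its window. The slot totals remain at most one. Cut time into \emph{epochs} at all endpoints of pool windows, and average each pool's rate over each epoch. The resulting rates $y_T(t)$ satisfy
\begin{equation}\label{eq_rate}
\begin{aligned}
y_T(t)&\le(1+\delta)n_T/|I|+\rho,\\
\textstyle\sum_t y_T(t)&=n_T+\rho|W_T| .
\end{aligned}
\end{equation}
Pool windows have length at least $d/2$, so $O(\nu|W_T|/d)$ of them meet $W_T$. Hence $W_T$ consists of $O(\nu|W_T|/d)$ epochs.

\subsection{Allotting the Slots}
\begin{lemma}\label{lem_lottery}
Let $D\ge3$, $0<\delta\le\half$ and $1\le\nu,\ell\le D$. Let $y_0,\dots,y_\nu\ge0$ sum to one. Then $\ell$ slots can be allotted sequentially and at random to streams $0,\dots,\nu$ so that:
\begin{enumerate}
\item Stream $s$ always receives at least $y_s\ell-\Delta$ slots, where $\Delta=O(\nu^2\delta^{-1}\ln D)$.
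\item Until an alarm is raised, the next slot goes to $s$ with conditional probability at most $(1+\delta)y_s$. The probability of an alarm is at most $D^{-3}$.
\end{enumerate}
\end{lemma}
\begin{pf}See the Appendix.\end{pf}

Apply the lemma independently in each epoch. The streams are the pools, together with an idle stream that takes the remaining rate. Over its whole window, pool $T$ falls short of the total in \eqref{eq_rate} by $O(\nu^3L|W_T|/d)$ slots. This is at most $\delta\rho|W_T|$ once $\sigma$ exceeds a constant multiple of $\nu^4L/\delta=O(L^{18})$. The hypothesis ensures this when $C$ is large. The pool therefore always receives at least
$$f_T=\lceil n_T+(1-\delta)\rho|W_T|\rceil\ge n_T$$
slots.

Add blanks to its frames to form a deck of $f_T$ cards. Shuffle it independently of everything else, and deal it into the pool's first $f_T$ slots. Blanks and any further slots are idle. Every deadline is met.

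Fix a frame of message $i$ in pool $T$. Condition on all other decks and on all epochs before $W_T$. By Lemma \ref{lem_lottery}, an observer of the allotment chooses a slot of $T$ with probability at most $(1+\delta)\max_t y_T(t)+D^{-2}$. By \eqref{eq_rate},
$$\max_t y_T(t)\le\frac{f_T}{(1-\delta)|I|}.$$
Lemma \ref{lem_deck} now bounds the conditional hit probability by
$$\frac{1+\delta}{(1-\delta)(1-2\delta)d_i}+\frac1{D^2}\le\frac{1+6\delta}{d_i}\le\frac{1+\eta}{d_i}.$$
This is \eqref{eq_level} with a constant $q_m$, which proves Theorem \ref{thm_idle}.

\section{Attacker's Strategies}\label{sec_attack}
We prove the three parts of Theorem \ref{thm_attack}. A \emph{block} is one window of the messages of period $d$.

\subsection{Waiting for a Likely Slot}
Consider the first $d^2$ slots of $\mathcal M(d,\sigma)$. Let $h_t$ be the probability that slot $t$ carries a slow frame, given $\Lambda$ and the past. Fix $h\in(0,1)$. Let $\tau$ be the first slot with $h_t\ge h$, or $\infty$ if there is none. Firing at $\tau$ is a valid attack on each of the $d$ slow messages. Adding their hit probabilities gives
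\begin{equation}\label{eq_wait}
dq\ge h\,\PP(\tau<\infty).
\end{equation}

Generate the schedule sequentially, letting slot $t$ be slow when an independent uniform variable $V_t$ is at most $h_t$. On $\{\tau=\infty\}$, every slow slot has $V_t\le h$. Each block has room for at most $\sigma+1$ slow frames, and $d$ must be sent in total. Therefore
$$\PP(\tau=\infty)\le\PP\Big(\sum_{j=1}^d\min\{Z_j,\sigma+1\}\ge d\Big),$$
where the $Z_j$ are independent $\mathrm{Binomial}(d,h)$ variables.

For $\sigma=0$, choose $h$ so that $(1-h)^d=(\ln d)/d$. The bound becomes $(1-(\ln d)/d)^d\le1/d$, and $h=(1-o(1))(\ln d)/d$.

For $\sigma\ge1$, the function $\kappa\mapsto\E\min\{\mathrm{Poisson}(\kappa),\sigma+1\}$ is continuous and strictly increasing. It is smaller than $\kappa$ and tends to $\sigma+1$. Thus $\kappa_\sigma$ exists and exceeds one. Take $h=\kappa/d$ with any $\kappa<\kappa_\sigma$. The summands are bounded and their mean tends to a number below one, so the bound tends to zero. In both cases \eqref{eq_wait} proves part (a).

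\subsection{Attacking the Uniform Schedule}
In $\mathcal M(d,0)$, each block has exactly one slow slot. Under the uniform law, the positions of these slots are independent and uniform. The slow frames fill them in an independent uniform order. The attacker waits for the first block whose first $d-1$ slots are all fast, and fires in its last slot. It hits a given slow frame with probability $(1-(1-1/d)^d)/d\ge(1-e^{-1})/d$. This proves part (b).

\subsection{The Factor Two}
The first $d(d+1)$ slots form $d+1$ blocks, each with one slot left over by the messages of period $d$. Number the frames of period $d+1$ by $m=1,\dots,d$. Window $m$ meets block $m$ in $d-m+1$ slots and block $m+1$ in $m$ slots. Let the frame of period $d(d+1)$ use block $z$. Then frame $m$ must use block $m$ if $m<z$, and block $m+1$ otherwise.

At the release of frame $m$, the attacker knows whether $z<m$. If so, it fires uniformly in the second part of the window. Otherwise it fires uniformly in the first. It chooses the correct part unless $m=z$.

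Take two disjoint sets of $k=\lfloor\sqrt d\rfloor$ indices, all within $k+1$ of $d/2$. One of them avoids $z$ with probability at least $\half$. Considering the event that all its frames are hit gives
$$q^k\ge\half\,(d/2+k+2)^{-k}.$$
Taking $k$th roots proves part (c).

\section{Application to Bus-off Time and LQG Control}\label{sec_app}
We prove Theorem \ref{thm_app}. Against the blind attacker, the $H_m$ are i.i.d.\ Bernoulli$(1/d_i)$, and each is independent of the controller's information at its release. This gives the two statements about that attacker.

By \eqref{eq_level}, a sequential coupling gives $H_m\le H_m'$, where the $H'_m$ are conditionally independent given $\Lambda$ with means $q_m$. The $q_m$ are independent, so the $H_m'$ are also independent unconditionally, with means at most $q$. The counter is monotone in the hits. Hence $\E\xi\ge\Xi(q)$.

For the cost, define
\begin{align*}
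g_q(X)={}&Q+qA^TXA\\
&+(1-q)\min_F\{F^TRF+(A+BF)^TX(A+BF)\}.
\end{align*}
The minimum is in the semidefinite order and is attained at $F(X)=-(R+B^TXB)^{-1}B^TXA$. This is the Riccati map for i.i.d.\ acknowledged losses \cite{schenato}. It is monotone and concave in $X\ge0$, and affine and nondecreasing in $q$.

Put $X_N=Q$ and $X_m=g_{q_m}(X_{m+1})$, and use the control $u_m=F(X_{m+1})x_m$. Inequality \eqref{eq_level} remains valid after conditioning on the noise. Backward induction therefore gives
$$J^N\le\E\Big[x_0^TX_0x_0+\sum_{m=1}^N\mathrm{tr}(X_m\Sigma_v)\Big].$$
Since $q_m$ is independent of $X_{m+1}$, Jensen's inequality gives $\E X_m\le g_q(\E X_{m+1})$. So $\E X_m$ is at most the corresponding iterate of $g_q$. Substituting those iterates in the display gives exactly $J_*^N(q)$.

Finally, let the hits be i.i.d.\ Bernoulli$(q)$. Divide the counter's path into cycles that end at $0$ or at bus-off. A cycle with at least $h$ hits has $h$ of them among its first $(e_++1)h$ frames. This has probability at most $(3(e_++1)q)^h$. A cycle therefore has mean length $1+O(q)$. It ends in bus-off with probability $c_1q^K+O(q^{K+1})$, where $c_1\ge1$ counts the bus-off cycles with exactly $K$ hits. Wald's identity gives $\Xi(q)\sim q^{-K}/c_1$, which completes the proof.

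Fix the counter parameters. By Theorems \ref{thm_full} and \ref{thm_app}, every ECU can survive $\Omega(d^K)$ frames in expectation at any feasible load. This is the optimal order for an ECU of period $d$. Under the hypothesis of Theorem \ref{thm_idle} with $\eta\to0$, every ECU attains a fraction $1-o(1)$ of its optimal expected lifetime. The policy and the blind attacker then form an asymptotic saddle point.

\section{Conclusion}\label{sec_con}
Against an attacker who sees the whole bus and has one guess per frame, stochastic transmission is compatible with hard deadlines at every feasible load. Sharing the bus costs at most a constant factor in the worst hit probability. With polylogarithmically many idle slots per shortest period, it costs asymptotically nothing for any message.

Three questions remain open. The best constant in Theorem \ref{thm_full} lies between $2$ and $4000$. We do not know whether $\sigma\to\infty$ alone suffices for the conclusion of Theorem \ref{thm_idle}. At full load, we do not know whether every message can be protected at level $O(\ln D/d_i)$, which would match Theorem \ref{thm_attack}(a).

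\appendix[Proof of Lemma \ref{lem_lottery}]
Relabel so that $y_0$ is the largest rate, and put $\gamma=\delta/(\nu+1)\le\delta y_0$. Let the lag $z_s(t)$ be $y_st$ minus the number of the first $t$ slots given to $s$. For $s\ge1$, give the next slot to $s$ with probability $(1+\gamma)y_s$ if $z_s(t)>0$, and with probability $(1-\gamma)y_s$ otherwise. Stream $0$ takes the remaining probability. This differs from $y_0$ by at most $\gamma$, so it lies in $[0,(1+\delta)y_0]$.

Fix $s\ge1$, and let $\chi$ indicate that the next slot goes to $s$. Conditionally on the past, if $z_s(t)>0$, then
$$\E e^{\gamma(y_s-\chi)}\le\exp\{\gamma y_s-(1+\gamma)y_s(1-e^{-\gamma})\}\le1,$$
because $e^\gamma\ge1+\gamma$. If $z_s(t)\le0$, then
$$\E e^{\gamma(\chi-y_s)}\le\exp\{(1-\gamma)y_s(e^\gamma-1)-\gamma y_s\}\le1,$$
because $e^{-\gamma}\ge1-\gamma$. A lag that has just changed sign has absolute value at most one. Hence
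$$\E e^{\gamma|z_s(t+1)|}\le\E e^{\gamma|z_s(t)|}+e^\gamma,$$
and $\E e^{\gamma|z_s(t)|}\le1+2t\le3D$ for $t\le\ell$.

Raise the alarm when some $|z_s(t)|$ with $s\ge1$ first exceeds $\Delta_0=7\gamma^{-1}\ln D$. By Markov's inequality and a union bound, this has probability at most $\nu\ell\cdot3D\cdot D^{-7}\le D^{-3}$.

The lags sum to zero. Up to and including the alarm, all of them are therefore at most $\nu(\Delta_0+1)$ in absolute value. If $r$ slots remain at the alarm, allot them deterministically, giving at least $\lfloor y_sr\rfloor$ to each stream $s$. With or without an alarm, every final lag is at most $\nu(\Delta_0+1)+1=O(\nu^2\delta^{-1}\ln D)$. This proves the lemma.

\end{document}
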